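# Minimum energy constrained estimator: a spectral criterion for robust stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard constrained estimator for a linear system is obtained by adding constraints to the least-squares (minimum energy) problem that defines the Kalman filter. We determine when this full information estimator keeps its error bounded under bounded noise. For a detectable system and arbitrary positive definite weights, it is robustly stable for every compact convex semialgebraic disturbance set with the origin in its interior if and only if the system matrix has at most one eigenvalue on the unit circle, counted with multiplicity. If the largest Jordan block on the circle has size $k\ge2$, the worst-case error after $T$ steps has exact order $T^{(k-1)/(2k-1)}$. In the remaining case its order lies between $\sqrt{\log T}$ and $\log T$. This growth occurs even though the true disturbance satisfies the constraint. For arbitrary convex constraints, we also prove robust stability when the disturbance keeps a margin from the boundary, and mean-square boundedness under i.i.d. noise.

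## 1 Introduction

The Kalman filter (KF) solves two optimal control problems, one given by the minimum variance duality and one by the minimum energy duality. Once constraints are added, the two problems give different estimators. The minimum energy estimator of Rao, Rawlings and Lee [2] is the standard one. Mishra, Chowdhary and Mehta [1] constructed a minimum variance alternative and compared the two by simulation. Both papers prove stability for noise-free data, and both treat the full information estimator (FIE) as the ideal that a moving horizon estimator (MHE) should approximate.

Noise-free stability does not say what happens under persistent noise. Rawlings and Ji [3] proved robust stability of the minimum energy FIE for convergent disturbances and left the case of bounded disturbances open. Most later results change the cost, by adding a max-term [4, 5] or by discounting old data [7]. Müller [6] kept the least-squares cost for MHE, but the resulting disturbance gains grow with the horizon.

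The closest result for the unmodified FIE is due to Allan and Rawlings [8]. They assume incremental stabilizability, that is, one trajectory can be steered towards another through the disturbance. A disturbance constraint can remove this property, because a disturbance on the boundary of its set can be corrected in some directions only. Rawlings, Quah and Müller [9] recently analyzed the unconstrained filter for unstabilizable systems and showed that it is fragile when there are poles on the unit circle. We know of no necessary and sufficient condition, and no sharp growth rate, for the constrained estimator.

In this paper the disturbance enters every state, so the KF is robustly stable and any failure is caused by the constraint. The contributions are as follows:

- Theorem 1 characterizes the systems for which no semialgebraic convex bound on the disturbance can destroy robust stability. The criterion involves neither the weights nor, beyond detectability, the output matrix.
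- Theorem 2 gives the worst-case growth of the error for all other systems. It also shows that the worst-case error of least-squares MHE can diverge with the horizon.
- Theorems 3 and 4 give robust and mean-square bounds for every detectable system, with convex constraints on the state and both noises, provided that the disturbance does not stay on the boundary of its set.

The underlying question is whether a least-squares projection is bounded in the maximum norm, as in Shadrin's theorem on splines [10]. We do not use that theorem. The weighted identity behind our upper bound is a discrete relative of the weighted positivity used by Maz'ya [11] for higher order elliptic operators.

The problem is stated in §2, and the dual process is described in §3. The main results are in §4, examples in §5 and conclusions in §6. Appendices A and B contain the proofs for §3 and §4.

We write $|x|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, $|w|_\infty=\sup_t|w_t|$ and $\Delta f(t)=f(t+1)-f(t)$. The Euclidean projection onto a closed convex set $\mathcal W$ is $\Pi_{\mathcal W}$. The letters $K$ and $c$ denote positive constants that may change from line to line. They never depend on time, the noise or the initial error.

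## 2 Problem statement

Consider the system
$$x_{t+1}=Ax_t+w_t,\qquad y_t=Cx_t+v_t, \tag{1}$$
with $x_t\in\mathbb R^d$ and $y_t\in\mathbb R^q$. A prior estimate $\bar x_0$, weights $\Sigma_0,Q,R$, and closed convex sets $\mathcal X,\mathcal W,\mathcal V$ are given. The following assumption holds throughout.

**Assumption 1.** The pair $(A,C)$ is detectable and $\Sigma_0,Q,R\succ0$. The constraints are correct: $x_t\in\mathcal X$, $w_t\in\mathcal W$ and $v_t\in\mathcal V$ for all $t$.

At time $T\ge1$, the minimum energy FIE [2] solves
$$
\begin{aligned}
\underset{\chi_0,\dots,\chi_T}{\text{minimize}}\quad&|\chi_0-\bar x_0|^2_{\Sigma_0^{-1}}+\sum_{t=0}^{T-1}\Big(|\chi_{t+1}-A\chi_t|^2_{Q^{-1}}+|y_t-C\chi_t|^2_{R^{-1}}\Big)\\
\text{subject to}\quad&\chi_t\in\mathcal X,\quad \chi_{t+1}-A\chi_t\in\mathcal W,\quad y_t-C\chi_t\in\mathcal V .
\end{aligned}\tag{2}
$$
The minimizer is unique, and its last state is the estimate $\hat x_T$. Let $\bar e=\bar x_0-x_0$.

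We write FIE($\mathcal W$) for the case $\mathcal X=\mathbb R^d$, $\mathcal V=\mathbb R^q$. A *convex body* is a compact convex set with $0$ in its interior. It is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. This covers polytopes, ellipsoids and bodies described by linear matrix inequalities.

Two integers govern the results:

- $\nu$ is the number of eigenvalues of $A$ on the unit circle, counted with algebraic multiplicity;
- $k$ is the size of the largest Jordan block belonging to these eigenvalues.

## 3 Minimum energy estimator

### 3.1 Dual process

After linear changes of state and output coordinates, we may take $Q=I$ and $R=I$. Fix $T$, and put $e_t=\chi_t-x_t$ and $u_t=e_{t+1}-Ae_t$. The cost in (2) becomes
$$J_T(e)=|e_0-\bar e|^2_{\Sigma_0^{-1}}+\sum_{t<T}\big(|w_t+u_t|^2+|v_t-Ce_t|^2\big). \tag{3}$$
The constraints are $w_t+u_t\in\mathcal W$ and $e_t\in\mathcal K_t$, where the closed convex set $\mathcal K_t\ni0$ accounts for $\mathcal X$ and $\mathcal V$. We denote the optimal value by $J_T^*$ and the quadratic part of (3) by
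$$\|e\|_T^2=|e_0|^2_{\Sigma_0^{-1}}+\sum_{t<T}\big(|u_t|^2+|Ce_t|^2\big).$$

Choose $L$ such that $A-LC$ is Schur stable. A small multiple $P$ of a Lyapunov matrix of $A-LC$ satisfies $0\prec P\preceq\frac12\Sigma_0^{-1}$ and, for some $c_0>0$,
$$|Ae+u|_P^2-|e|_P^2\le-c_0|e|^2+\tfrac14\big(|u|^2+|Ce|^2\big). \tag{4}$$
Summing (4) shows that every sequence $e$ satisfies
$$\sum_{t\le T}|e_t|^2\le K\|e\|_T^2 . \tag{5}$$
Let $\varepsilon_t^2=|w_t|^2+|v_t|^2$. Since $e=0$ is feasible, the minimizer satisfies
$$\sum_{t\le T}|e_t|^2\le K\Big(|\bar e|^2+\sum_{t<T}\varepsilon_t^2\Big). \tag{6}$$

Define the dual process by
$$p_T=0,\qquad p_t=A^\top p_{t+1}+C^\top(v_t-Ce_t). \tag{7}$$
Differentiating (3) in the variables $e_0,u_0,\dots,u_{T-1}$ shows that $e$ solves FIE($\mathcal W$) if and only if
$$e_0-\bar e=\Sigma_0p_0,\qquad w_t+u_t=\Pi_{\mathcal W}(p_{t+1})\quad(t<T). \tag{8}$$
We write $\hat w_t=w_t+u_t$. The vector $\mu_t=p_{t+1}-\hat w_t$ is an outer normal to $\mathcal W$ at $\hat w_t$.

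For general $\mathcal X$ and $\mathcal V$, replace the constraints $e_t\in\mathcal K_t$ by the penalty $\Lambda\sum_t\operatorname{dist}(e_t,\mathcal K_t)^2$. The penalized minimizers converge to the minimizer of (2) as $\Lambda\to\infty$. They satisfy (8), provided that (7) is modified by taking $p_T=-g_T$ and subtracting $g_t$ from the right side of the recursion. Here $g_t=\Lambda(e_t-\Pi_{\mathcal K_t}e_t)$, and $g_t^\top e_t\ge0$ because $0\in\mathcal K_t$.

The next lemma provides a storage function. Its role is similar to that of the Q-function in [8].

**Lemma 1.** Let $e$ be a penalized minimizer. Suppose that $\mathcal W$ contains the ball of radius $\delta_t\ge0$ about $w_t$. Put
$$Y_t=|e_t|_P^2-p_t^\top e_t,\qquad \Gamma_t=c_0|e_t|^2+\tfrac14|u_t|^2+\delta_t|\mu_t|+\tfrac12\varepsilon_t^2 .$$
Then $Y_0\le K|\bar e|^2$, $Y_T\ge|e_T|_P^2$, and
$$Y_{t+1}\le Y_t-\Gamma_t+\varepsilon_t^2, \tag{9}$$
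$$Y_{t+1}\le K\big(\Gamma_t+\Gamma_t^{3/2}/\delta_t\big)\quad\text{if }\delta_t>0. \tag{10}$$
The constant $K$ does not depend on $\Lambda$ or on the constraint sets.

### 3.2 Modes on the unit circle

In this subsection $\mathcal W$ is a convex body, $e$ solves FIE($\mathcal W$), and $M=1+|v|_\infty$. Constants may depend on $\mathcal W$. In particular, $|u_t|\le K$.

Split $\mathbb R^d$ into the stable, marginal and unstable subspaces of $A$, and write $e=e^s+e^m+e^u$. For the complexified marginal subspace, choose a basis of Jordan chains $r_{i1},\dots,r_{ik_i}$ with
$$Ar_{ij}=\lambda_i(r_{ij}+r_{i,j-1}),\qquad r_{i0}=0 .$$
We take real chains for real eigenvalues and conjugate chains for conjugate eigenvalues.

We also require that, for each eigenvalue $\lambda$, the vectors $Cr_{i1}$ with $\lambda_i=\lambda$ be orthonormal. This is possible because $C$ is injective on $\ker(A-\lambda I)$, by detectability. Gram–Schmidt then gives such a basis of eigenvectors adapted to the nested subspaces $\ker(A-\lambda I)\cap\operatorname{im}(A-\lambda I)^j$, and any adapted basis extends to Jordan chains.

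Let $\eta_{ij}$ be the coordinate functionals of this basis, extended by zero on the stable and unstable subspaces. Set
$$a_{ij}(t)=\lambda_i^{-t}\eta_{ij}(e_t),\qquad u_{ij}(t)=\lambda_i^{-t-1}\eta_{ij}(u_t),\qquad a(t)=(a_{i1}(t))_i .$$
With $a_{i,k_i+1}=0$, the error dynamics read
$$\Delta a_{ij}=a_{i,j+1}+u_{ij}. \tag{11}$$

The next two lemmas reduce the analysis to the vector $a(t)$.

**Lemma 2.** There are sequences $b_i,\theta_i$ with $|b_i(t)-a_{i1}(t)|\le KM$ and $|\theta_i(t)|\le K|e_t|$ such that
$$\lambda_i^{-t}(Cr_{i1})^*(Ce_t-v_t)=b_i(t)+\Delta\theta_i(t)\qquad(t<T). \tag{12}$$

**Lemma 3.** There is $\rho\in(0,1)$ such that, with
$$H_t=M+\rho^t|\bar e|+\sum_{\tau<T}\rho^{|t-\tau|}|a(\tau)|,$$
we have $|e_t|\le KH_t$ and $|p_t^\top r|\le KH_t|r|$ for all $t\le T$ and all $r$ in the sum of the stable and unstable subspaces.

## 4 Main results

**Definition 1** ([3]). An estimator is *robustly stable* if there are a class $\mathcal{KL}$ function $\beta$ and a class $\mathcal K$ function $\alpha$ such that
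$$|\hat x_T-x_T|\le\beta(|\bar e|,T)+\alpha(|w|_\infty+|v|_\infty)$$
for all $T$, all initial errors and all bounded noise sequences satisfying the constraints.

**Theorem 1.** FIE($\mathcal W$) is robustly stable for every semialgebraic convex body $\mathcal W$ if and only if $\nu\le1$. In that case, for each such $\mathcal W$,
$$|\hat x_T-x_T|\le K\big(T^{-1/2}|\bar e|+|w|_\infty+|v|_\infty\big). \tag{13}$$

To measure the failure for $\nu\ge2$, let $G_T(\mathcal W)$ be the supremum of $|\hat x_t-x_t|$ for FIE($\mathcal W$) over $1\le t\le T$, $|\bar e|\le1$, $|v|_\infty\le1$ and all disturbance sequences in $\mathcal W$.

**Theorem 2.** Let $\nu\ge2$. The following bounds hold for all large $T$.

(a) If $k\ge2$, then $G_T(\mathcal W)\le KT^{(k-1)/(2k-1)}$ for every convex body. There is a semialgebraic convex body with $G_T(\mathcal W)\ge cT^{(k-1)/(2k-1)}$.

(b) If $k=1$, then $G_T(\mathcal W)\le K\log T$ for every convex body. The ellipsoid $\mathcal W=\{w:|w|_{Q^{-1}}\le1\}$ has $G_T(\mathcal W)\ge c\sqrt{\log T}$.

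In both cases there is a single admissible noise sequence, with $\bar e=0$, for which $|\hat x_T-x_T|$ exceeds the stated lower bound for infinitely many $T$.

**Remark 1 (Moving horizons).** An MHE with horizon $N$ solves (2) during its first $N$ steps. Its worst-case error is therefore at least $G_N(\mathcal W)$, however the arrival cost is updated afterwards. For fixed weights, gains that grow with the horizon, as in [6], cannot be avoided in general.

**Remark 2 (The two dualities).** Consider the minimum variance FIE of [1] with the constraint imposed on the current estimate only. Let $\iota\ne0$ be the stacked vector of the terms $y_t-CA^t\bar x_0$, and let $\Omega$ be its model covariance. Completing the square in the estimator weights shows that moving the estimate by $h$ from the KF estimate raises the optimal cost by $|h|^2/(\iota^\top\Omega^{-1}\iota)$. The estimate is thus the projection of the KF estimate onto $\mathcal X$; see [12] for the one-step version. Its error is never larger than that of the KF.

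A disturbance constraint is a state constraint for the augmented state $(x_t,w_{t-1})$, and the set $\mathbb R^d\times\mathcal W$ is positively invariant, as [1] requires. By Theorem 2, the same constrained problem can therefore have a robustly stable minimum variance estimator and a minimum energy estimator with unbounded error.

The lower bounds use disturbances that stay on or very near the boundary of $\mathcal W$. The next two theorems show that this is essential. They allow any $\nu$ and any closed convex $\mathcal X,\mathcal W,\mathcal V$.

**Theorem 3.** Suppose that $\mathcal W$ contains the ball of radius $\delta>0$ about every $w_t$. With $\varepsilon=T^{-1/2}|\bar e|+|w|_\infty+|v|_\infty$, the estimator (2) satisfies
$$|\hat x_T-x_T|\le K\varepsilon\sqrt{1+\varepsilon/\delta},$$
where $K$ does not depend on $\delta$ or on the constraint sets.

**Theorem 4.** Suppose that the pairs $(w_t,v_t)$ are i.i.d. with finite fourth moments, that $w_t$ lies in the interior of $\mathcal W$ with positive probability, and that $\mathbb E|\bar e|^2<\infty$. Then the estimator (2) satisfies $\sup_T\mathbb E|\hat x_T-x_T|^2<\infty$.

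## 5 Examples

**Example 1 (Constant velocity model).** Let
$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad Q=I,\quad R=1,\quad \mathcal W=[-1,1]^2 .$$
Take $\bar e=0$ and $v=0$. Let $w_t=(\frac12,-1)$ for $t<n$, and $w_t=(-1,-1)$ afterwards. This is the sequence used in the proof of Theorem 2(a).

During the first $n$ steps, the estimator explains the position disturbance by overestimating the velocity. After time $n$, the constraint prevents it from lowering the velocity error or cancelling its effect on the position. It can remove this error only by revising the whole past. The estimation error reaches order $n^{1/3}$ within $O(n^{1/3})$ further steps.

If the estimator is instead given the set $[-1-\delta,1+\delta]^2$ with $0<\delta\le1$, Theorem 3 bounds its error by $K\delta^{-1/2}$ for all time.

**Example 2 (Conserved quantities).** The batch reactor used in [1] has eigenvalues close to $1.00$, $0.96$ and $0.87$, so $\nu\le1$. By Theorem 1, FIE($\mathcal W$) is robustly stable for every polytopic or ellipsoidal convex body. A model with two independent conserved linear quantities, or with an undamped oscillation, has $\nu\ge2$. For such a model, every choice of weights admits a correct disturbance bound under which the error is unbounded.

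## 6 Conclusions and directions for future research

Whether a correct bound on the disturbance can destabilize the minimum energy estimator is decided by the number of eigenvalues on the unit circle. The worst-case polynomial growth rate is decided by the largest Jordan block there. Enlarging the disturbance set by any positive margin restores robust stability.

Three questions remain open here. The exact logarithmic order in Theorem 2(b) is not determined. Semialgebraicity is used in one step of the case $\nu=1$, and we have not shown that it is needed. Finally, Theorems 1 and 2 concern disturbance constraints alone, and we give no criterion for the case in which $\mathcal X$ or $\mathcal V$ is also imposed without a margin.

## Appendix A. Proofs of §3

**Proof of Lemma 1.** The modified recursion (7) gives
$$p_{t+1}^\top e_{t+1}-p_t^\top e_t=p_{t+1}^\top u_t+(Ce_t-v_t)^\top Ce_t+g_t^\top e_t .$$
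If $\mu_t\neq0$, testing its normality against $w_t+\delta_t\mu_t/|\mu_t|\in\mathcal W$ gives $\mu_t^\top u_t\ge\delta_t|\mu_t|$. Since $p_{t+1}=\mu_t+w_t+u_t$, the right side above is at least
$$\tfrac12\big(|u_t|^2+|Ce_t|^2\big)+\delta_t|\mu_t|-\tfrac12\varepsilon_t^2 .$$
Together with (4), this proves (9).

Inequality (10) follows from $|e_{t+1}|+|\hat w_t|\le K\Gamma_t^{1/2}$ and $|\mu_t|\le\Gamma_t/\delta_t$. The first condition in (8) and $P\preceq\frac12\Sigma_0^{-1}$ give $Y_0\le\frac12|\bar e|^2_{\Sigma_0^{-1}}$. Finally, $Y_T=|e_T|_P^2+g_T^\top e_T\ge|e_T|_P^2$. ∎

**Proof of Lemma 2.** By orthonormality, the functional $e\mapsto(Cr_{i1})^*Ce-\eta_{i1}(e)$ vanishes on $\ker(A-\lambda_iI)$. It therefore equals $\psi_i\circ(\lambda_i^{-1}A-I)$ for some linear functional $\psi_i$. Substituting $Ae_t=e_{t+1}-u_t$ gives (12) with
$$\theta_i(t)=\lambda_i^{-t}\psi_i(e_t),\qquad b_i(t)=a_{i1}(t)-\lambda_i^{-t-1}\psi_i(u_t)-\lambda_i^{-t}(Cr_{i1})^*v_t. \qquad∎$$

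**Proof of Lemma 3.** Choose $0<\rho_0<\rho<1$ such that $A^t$ on the stable subspace and $A^{-t}$ on the unstable subspace have norms at most $K\rho_0^t$. The definition of $H$ gives
$$H_\tau\le\rho^{-|t-\tau|}H_t,\qquad\text{hence}\qquad\sum_\tau\rho_0^{|t-\tau|}H_\tau\le KH_t. \tag{14}$$
For bounded $T$, the bound on $e_t$ follows from (6). So let $T$ be large.

By (11), $k$ consecutive values of $a$ determine $e^m$ at nearby times linearly, up to a bounded error. Hence $|e_t^m|\le KH_t$. Put $f_t^s=A^te_0^s$ and $f_t^u=A^{t-T}e_T^u$. Since $u$ is bounded,
$$|e_t-f_t^s-f_t^u|\le KH_t .$$

Adding a solution of $f_{t+1}=Af_t$ to $e$ preserves feasibility. Every such $f$ therefore satisfies
$$f_0^\top\Sigma_0^{-1}(e_0-\bar e)+\sum_{t<T}(Cf_t)^\top(Ce_t-v_t)=0 .$$
Take $f=f^s$ and then $f=f^u$, and bound $\|f\|_T^2$ from below by (5). Using (14), we obtain
$$|e_0^s|\le K\big(H_0+T\rho_0^T|e_T^u|\big),\qquad |e_T^u|\le K\big(H_T+T\rho_0^T|e_0^s|\big).$$
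As $T(\rho_0/\rho)^T\to0$, these inequalities and (14) give $|e_0^s|\le KH_0$ and $|e_T^u|\le KH_T$. Another use of (14) gives $|e_t|\le KH_t$.

For $r$ in the stable and in the unstable subspace, respectively, (7) gives
$$p_t^\top r=\sum_{t\le\tau<T}(v_\tau-Ce_\tau)^\top CA^{\tau-t}r,\qquad p_t^\top r=p_0^\top A^{-t}r-\sum_{\tau<t}(v_\tau-Ce_\tau)^\top CA^{\tau-t}r. \tag{15}$$
Since $|p_0|\le KH_0$ by (8), both are at most $KH_t|r|$ in modulus. We note for later use that the first formula in (15) holds for every $r$. ∎

## Appendix B. Proofs of §4

The proofs of Theorems 2–4 do not use Theorem 1.

### Proof of Theorem 1

Necessity follows from Theorem 2. For sufficiency, let $\nu\le1$ and let $\varepsilon$ be as in Theorem 3. Let $\mathcal W$ contain the ball of radius $2\delta$ about $0$. If $\varepsilon\le\delta$, Theorem 3 gives (13). It therefore suffices to prove
$$|e_T|\le K\varepsilon',\qquad\varepsilon'=M+T^{-1/2}|\bar e| .$$
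For $\nu=0$ this follows from Lemma 3.

Let $\nu=1$ and drop the indices $i,j$. Then $\lambda=\pm1$, and $r$, $\eta$ and $a$ are real. Put $\zeta_t=\lambda^tr^\top p_t$. By (7) and (12),
$$\Delta\zeta=b+\Delta\theta,\qquad\zeta_T=0. \tag{16}$$

*Step 1: when $\zeta$ is large, $a$ can hardly move against its sign.* We claim that there is $\gamma>1$ such that, whenever $\zeta_{t+1}\ne0$,
$$\operatorname{sign}(\zeta_{t+1})\,\Delta a(t)\ge-K\big(H_{t+1}/|\zeta_{t+1}|\big)^\gamma. \tag{17}$$

We use the Łojasiewicz inequality [13, Corollary 2.6.7]. It states that if $f$ and $h$ are continuous semialgebraic functions on a compact semialgebraic set, and $f$ vanishes wherever $h$ does, then $|f|^N\le K|h|$ for some integer $N$. We may take $N\ge2$.

Let $\varsigma=\lambda^{t+1}\operatorname{sign}(\zeta_{t+1})$ and $h(w)=\max_{\mathcal W}(\varsigma\eta)-\varsigma\eta(w)$. Let $\mathcal F$ be the zero set of $h$ in $\mathcal W$. For both values of $\varsigma$ we have $\operatorname{dist}(w,\mathcal F)\le Kh(w)^{1/N}$ on $\mathcal W$. Let $w'\in\mathcal F$ be nearest to $\hat w_t$. Normality of $\mu_t$ and Lemma 3 give
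$$0\ge\mu_t^\top(w'-\hat w_t)\ge|\zeta_{t+1}|\,h(\hat w_t)-KH_{t+1}\,h(\hat w_t)^{1/N}.$$
Thus $h(\hat w_t)\le K(H_{t+1}/|\zeta_{t+1}|)^\gamma$ with $\gamma=N/(N-1)$. The left side of (17) equals $\varsigma\eta(\hat w_t-w_t)\ge-h(\hat w_t)$, which proves the claim.

*Step 2: a maximum principle.* By (6), $\sum_{t\le T}H_t^2\le KT\varepsilon'^2$. Choose $t_1$ with $H_{t_1}\le K\varepsilon'$, so that $|a(t_1)|\le K\varepsilon'$. Let $\Xi=\max_{t_1\le t\le T}|a(t)|$, attained at $t_*$. Replacing $r$ by $-r$ if necessary, assume $a(t_*)=\Xi$. For $t\ge t_1$ we have $H_t\le K(\varepsilon'+\Xi)$. By Lemma 3, it remains to bound $\Xi/\varepsilon'$.

Suppose that $\Xi/\varepsilon'$ exceeds a sufficiently large constant. Then $H_t\le K\Xi$ on $[t_1,T]$. By (16), there is a fixed integer $n_0$ such that
$$\zeta_{t'}-\zeta_t\ge(t'-t)\,\Xi/8 \tag{18}$$
whenever $t_1\le t$, $t+n_0\le t'\le T$, and $a\ge\Xi/2$ on $[t,t')$.

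Put $t_2=t_*-n_0$. Since $|\Delta a|\le K$, we have $t_2\ge t_1$ and $a(t_2)\ge\Xi-K$.

Suppose first that $\zeta_{t_2}\ge0$, and move to the right from $t_2$. As long as $a\ge\Xi/2$, inequalities (17) and (18) show that the $j$th step lowers $a$ by at most $Kj^{-\gamma}$. For the first $n_0$ steps we use $|\Delta a|\le K$ instead. Since $\sum_jj^{-\gamma}<\infty$, induction gives $a\ge\Xi-K\ge\Xi/2$ up to time $T$. Then (18) gives $\zeta_T>0$, contradicting (16).

If $\zeta_{t_2}<0$, move to the left. Now (18) gives $\zeta_{t_2-j}\le-j\Xi/8$ for $j\ge n_0$, as long as $a\ge\Xi/2$. By (17), the $j$th step to the left again lowers $a$ by at most $Kj^{-\gamma}$. Hence $a(t_1)\ge\Xi/2$, contradicting $|a(t_1)|\le K\varepsilon'$. ∎

### Proof of Theorem 2: upper bounds

Let $|\bar e|\le1$ and $|v|_\infty\le1$. By (6), it suffices to bound $|e_T|$ for large $T$. We use the backward time $s=T-t$. Write $f[s]=f(T-s)$ and
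$$Df[s]=f[s+1]-f[s],\qquad \mathcal If[s]=\sum_{1\le s'<s}f[s'] .$$
Define
$$E^2=\max_{1\le n\le T}\frac1n\sum_{s=1}^n\big(1+|a[s]|^2\big),$$
and let $\sigma$ be a maximizing $n$. We have $\sum_{s=1}^n|a[s]|\le nE$ for every $n\le T$. Summing the geometric weights in $H$ then gives
$$\sum_{s=0}^nH_{T-s}\le K(n+1)E. \tag{19}$$
In particular, $|e_T|\le KE$.

Put $S=\frac14T^{1/(2k-1)}$. We shall prove
$$E^2\le K\big(T/S+E(S^{k-1}+\log S)\big), \tag{20}$$
which gives both upper bounds. If $\sigma>S-k$, then (20) follows from (6). So assume $\sigma\le S-k$.

*Step 1: the leading part of the dual process.* Let $q_{ij}(t)=(\lambda_i^{t+1}r_{ij})^*p_{t+1}$. By Lemma 3,
$$p_{t+1}^\top u_t=\sum_{i,j}\overline{q_{ij}(t)}\,u_{ij}(t)+O(H_{t+1}).$$
Since $A^nr_{ij}=\lambda_i^n\sum_{l<j}\binom nl r_{i,j-l}$, the first formula in (15) gives
$$q_{ij}=-\sum_{l=0}^{j-1}\mathcal I^{l+1}f_{i,j-l},\qquad f_{ij}(t)=\lambda_i^{-t}(Cr_{ij})^*(Ce_t-v_t).$$
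By (19), each term with $l+1<k_i$ is $O(s^{k-1}E)$. The only other term is $\mathcal I^{k_i}f_{i1}$, which occurs in $q_{ik_i}$. By (12) and (19), it differs from
$$z_i=\mathcal I^{k_i}b_i$$
by $O(s^{k-1}E+H_{T-s+1})$, because the first summation of $\Delta\theta_i$ telescopes.

Normality of $\mu_t$ gives $p_{t+1}^\top u_t\ge\hat w_t^\top u_t\ge-K$. Therefore
$$\operatorname{Re}\sum_i\overline{z_i[s]}\,u_{ik_i}[s]\le K\big(s^{k-1}E+H_{T-s+1}\big). \tag{21}$$

*Step 2: a weighted sum.* Fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
$$\phi_i[s]=\frac{\omega(s/S)}{s+\sigma}\,z_i[s]\quad(s\ge1),$$
and extend $z_i$ and $\phi_i$ by zero to $s\le0$. Multiply (21) by $\omega(s/S)/(s+\sigma)$ and sum over $s\ge1$. By (19),
$$\operatorname{Re}\sum_i\sum_s\overline{\phi_i}\,u_{ik_i}\le KE(S^{k-1}+\log S). \tag{22}$$

Fix $i$, drop it from the notation, and write $\kappa=k_i$. Both $z$ and $\phi$ vanish for $s\le\kappa$. For $s\ge1$ we have $D^\kappa z=b$ and
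$$|D^mz[s]|\le s^{\kappa-m-1}\sum_{1\le s'<s}|b[s']|\le Ks^{\kappa-m}E\qquad(0\le m<\kappa). \tag{23}$$
The $j$th difference of the weight $\omega(s/S)/(s+\sigma)$ is $O(s^{-1-j})$. The Leibniz rule therefore gives $|D^m\phi|\le Ks^{\kappa-m-1}E$ for $m<\kappa$, and $|D^\kappa\phi|\le K(|b|+E)/s$. Hence
$$\sum_{m=1}^\kappa\sum_s|D^m\phi|\le KE(S^{k-1}+\log S). \tag{24}$$

Sum by parts $\kappa$ times, using (11). There are no boundary terms, and
$$\sum_s\bar\phi\,u_\kappa=\sum_s\overline{D^\kappa\phi}\,a_1-\sum_{m=1}^{\kappa-1}\sum_s\overline{D^m\phi}\,u_{\kappa-m}.$$
The sequences $u_j$ and $a_1-b$ are bounded. So (24) yields
$$\sum_s\bar\phi\,u_\kappa=\sum_s\overline{D^\kappa\phi}\,D^\kappa z+O\big(E(S^{k-1}+\log S)\big). \tag{25}$$

*Step 3: positivity.* Write $z=(s+\sigma)\phi+z'$, where $z'=(1-\omega(s/S))z$. The product $\overline{D^\kappa\phi}\,D^\kappa z'$ vanishes outside $S-\kappa\le s\le2S$. By (6), $\sum_s|b|^2\le KT$. In this range, the first inequality in (23) and Cauchy–Schwarz therefore give
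$$S|D^\kappa\phi|+|D^\kappa z'|\le K\big(|b|+\sqrt{T/S}\big).$$
Thus $z'$ contributes $O(T/S)$ to (25).

For the main part, we have
$$D^\kappa\big((s+\sigma)\phi\big)=(s+\sigma+\kappa)D^\kappa\phi+\kappa D^{\kappa-1}\phi. \tag{26}$$
Every finitely supported $f$ satisfies $\operatorname{Re}\sum\overline{Df}\,f=-\frac12\sum|Df|^2$. Taking $f=D^{\kappa-1}\phi$, we obtain
$$\operatorname{Re}\sum_s\overline{D^\kappa\phi}\;D^\kappa\big((s+\sigma)\phi\big)=\sum_{s\ge1}\Big(s+\sigma+\frac\kappa2\Big)|D^\kappa\phi|^2 .$$
Combining this with (22) and (25) gives
$$\sigma\sum_i\sum_s|D^{k_i}\phi_i|^2\le K\big(T/S+E(S^{k-1}+\log S)\big). \tag{27}$$

For $1\le s\le\sigma$, the left side of (26) equals $b[s]$, and $|D^{\kappa-1}\phi[s]|^2\le\sigma\sum|D^\kappa\phi|^2$. Hence
$$\frac1\sigma\sum_{s=1}^\sigma|b[s]|^2\le K\sigma\sum_s|D^\kappa\phi|^2 .$$
Sum this over $i$. By the choice of $\sigma$ and the bound $|b_i-a_{i1}|\le K$, inequality (27) implies (20). ∎

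### Proof of Theorem 2: lower bounds

Take $\bar e=0$. In both constructions, the noise before a fixed time $t_0$ is arbitrary, subject to $w_t\in\mathcal W$ and $|v_t|\le1$. We extend it so that the lower bound is attained. The threshold on $T$ may depend on $t_0$, but the constant $c$ does not. The choice $t_0=0$ gives the bound on $G_T$. Repeating the construction, with the noise already chosen as the new initial segment, gives a single infinite sequence.

**Case $k\ge2$.** Fix a chain of length $k$ with eigenvalue $\lambda$, and drop the index $i$. Let $\mathbb K=\mathbb R$ if $\lambda$ is real, and $\mathbb K=\mathbb C$ otherwise. The map $(\eta_{k-1},\eta_k):\mathbb R^d\to\mathbb K^2$ is onto.

*Step 1: the set and the noise.* Define $w_t'\in\mathbb R^d$ by
$$w_t'^\top u=\tfrac12\operatorname{Re}\big(\lambda^{-t-1}\eta_{k-1}(u)\big)+\operatorname{Re}\big(\xi_t\,\eta_k(u)\big)\qquad(u\in\mathbb R^d),$$
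where $\xi_t\in\mathbb K$ is chosen so that $\eta_k(w_t')=-\lambda^{t+1}$. Since $\eta_k$ is onto, this determines a bounded sequence $\xi_t$.

Fix $K_1>\sup_t|\eta_{k-1}(w'_t)|$. Choose a bounded sequence $w_t''$ with
$$\eta_k(w_t'')=-\lambda^{t+1},\qquad\eta_{k-1}(w_t'')=-K_1\lambda^{t+1}.$$
Fix $K_2>\sup_t\max(|w_t'|,|w_t''|)$ and let
$$\mathcal W=\{w:\ |\eta_k(w)|\le1,\ |\eta_{k-1}(w)|\le K_1,\ |w|\le K_2\}.$$
This is a semialgebraic convex body. Put $n=\lfloor T/2\rfloor$. For $t\ge t_0$ take $v_t=0$, with $w_t=w_t'$ if $t<n$ and $w_t=w_t''$ if $t\ge n$.

Let $e$ be any feasible error trajectory. The first constraint reads $|\Delta a_k(t)-1|\le1$, so
$$|\Delta a_k(t)|^2\le2\operatorname{Re}\Delta a_k(t)\qquad(t\ge t_0). \tag{28}$$
In particular, $\operatorname{Re}a_k$ is nondecreasing from $t_0$ on. The second constraint and (11) give
$$\operatorname{Re}\Delta a_{k-1}(t)\ge\operatorname{Re}a_k(t)\qquad(t\ge n). \tag{29}$$

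*Step 2: the first phase rewards a positive $a_k$.* By (6), every minimizer with horizon at most $2n$ satisfies
$$\sum_t|e_t|^2\le Kn. \tag{30}$$
For a feasible $e$ satisfying (30), inequality (28) and Cauchy–Schwarz give $\sum_{t_0\le t<n}|\Delta a_k|=O(n^{3/4})$. Expand (3), and use the definition of $w_t'$ and the identity $u_{k-1}=\Delta a_{k-1}-a_k$. The sum of $\Delta a_{k-1}$ telescopes, and the linear terms with $t<t_0$ are $o(n)$. Thus
$$J_n(e)-J_n(0)=\|e\|_n^2-\sum_{t_0\le t<n}\operatorname{Re}a_k(t)+o(n), \tag{31}$$
uniformly over such $e$.

Consider the trajectory with $e_t=0$ for $t\le t_0$ and $e_t=\gamma\lambda^tr_k$ for $t>t_0$, with the complex conjugate added if $\lambda$ is not real. It is feasible up to time $n$ for small $\gamma>0$. Indeed, $u_k$ equals $\gamma$ at $t_0$ and zero afterwards, and the other two constraints have slack. For this trajectory, (31) is at most $(K\gamma^2-\gamma)n+o(n)$. Fixing a small $\gamma$, we obtain
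$$J_n^*\le J_n(0)-\gamma n/2. \tag{32}$$

*Step 3: the reward is lost quickly in the second phase.* Let $\ell=\lceil K_3n^{1/(2k-1)}\rceil$. We claim that, for a large enough constant $K_3$,
$$J^*_{n+\ell}\ge J_n^*+\gamma n/4. \tag{33}$$
Suppose not, and let $e$ be the minimizer with horizon $n+\ell$. Then
$$J_n(e)\le J^*_{n+\ell}\le J_n(0)-\gamma n/4 .$$
By (31) and monotonicity, $\operatorname{Re}a_k(t)\ge\gamma/5$ for $t\ge n$. By (29), the increments of $\operatorname{Re}a_{k-1}$ on $[n,n+\ell]$ are at least $\gamma/5$.

Hence, on the first or the last quarter of this interval, $\operatorname{Re}a_{k-1}$ has constant sign and modulus at least $c\ell$. Since $|\Delta a_j-a_{j+1}|\le K$, the same argument applies successively to $a_{k-2},\dots,a_1$. It gives $|a_1|\ge c\ell^{k-1}$ on an interval of length at least $c\ell$. Therefore
$$\sum_t|e_t|^2\ge c\ell^{2k-1}\ge cK_3^{2k-1}n .$$
For large $K_3$ this contradicts (30), which proves (33).

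Extending a minimizer by one step with $\hat w_t=0$ shows that $J^*_{t+1}-J_t^*\le|C(\hat x_t-x_t)|^2$ for $t\ge n$. By (33), some $t\in[n,n+\ell)$ satisfies
$$|C(\hat x_t-x_t)|^2\ge\frac{\gamma n}{4\ell}\ge cT^{(2k-2)/(2k-1)} .$$

**Case $k=1$, $\nu\ge2$.** In our coordinates $\mathcal W$ is the unit ball. We first choose $v$ and $u$, and then find a disturbance $w$ for which (8) holds.

On the marginal subspace the powers $A^t$, $t\in\mathbb Z$, are bounded. Equip this subspace with the inner product $(f,g)=\sum_i\eta_{i1}(f)\overline{\eta_{i1}(g)}$. Orthonormality of the $Cr_{i1}$ for equal eigenvalues, and geometric sums for distinct ones, give
$$\sum_{t\le\tau<t'}(CA^\tau f)^\top CA^\tau g=(t'-t)(f,g)+O(|f||g|). \tag{34}$$
Identify a plane in this subspace isometrically with $\mathbb R^2$.

*Step 1: a zigzag on dyadic time scales.* Put
$$n=\lfloor\tfrac18\log_2T\rfloor,\qquad m=4^n,\qquad s_j=2^{n-j}\lfloor T/2^{n+1}\rfloor\quad(0\le j\le n).$$
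Let $I_j=[T-s_j,T-s_{j+1})$ for $j<n$, and $I_n=[T-s_n,T)$. Define $F_0=B_0=0$ and
$$F_j=\big(j/\sqrt n,\,-(-1)^j\big),\qquad B_j=\big(j/\sqrt n,\,(-1)^j\big)\qquad(1\le j\le n).$$
Set $B_{n+1}=B_n$. Let $V_j=F_j-2B_j+B_{j+1}$ for $0\le j\le n$, and $U_j=F_j-F_{j-1}$ for $1\le j\le n$. Direct calculation gives
$$|V_j|+|U_j|\le K,\qquad(B_j,U_j)\le-\tfrac12. \tag{35}$$

Let $F(t)$ and $V(t)$ equal $F_j$ and $V_j$ on $I_j$, and zero before $I_0$. Put $Z(t)=\sum_{t\le\tau<T}(V(\tau)-F(\tau))$. Backward induction on $j$ gives
$$Z(T-s_j)=-s_jB_j . \tag{36}$$
In particular, $Z(t_0)=0$ when $T$ is large.

For $t\ge t_0$ set $v_t=\gamma CA^tV(t)$, where the constant $\gamma>0$ is small enough that $|v_t|\le1$. On the first $m$ steps of each $I_j$ with $j\ge1$, set $u_t=\gamma A^{t+1}U_j/m$. At all other times $t\ge t_0$, set $u_t=0$.

Let $e^\circ$ vanish up to time $t_0$ and have these inputs afterwards. It equals $\gamma A^tF(t)$ except at $nm$ times, where the difference is bounded. By (34), for $t\ge t_0$ and marginal $g$,
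$$\sum_{t\le\tau<T}(v_\tau-Ce^\circ_\tau)^\top CA^\tau g=\gamma(Z(t),g)+O(nm|g|). \tag{37}$$

*Step 2: correction by a free solution.* Let $e$ minimize
$$|e_0|^2_{\Sigma_0^{-1}}+\sum_{t<t_0}|w_t+u_t|^2+\sum_{t<T}|v_t-Ce_t|^2,$$
subject to $w_t+u_t\in\mathcal W$ for $t<t_0$, with $u_t$ prescribed as above for $t\ge t_0$. Define $p$ by (7). Then the first condition in (8) holds, and so does the second for $t<t_0$.

The difference $f=e-e^\circ$ satisfies $f_{t+1}=Af_t$ for $t\ge t_0$. Since $e^\circ$ is feasible for this auxiliary problem,
$$\|f\|_T^2\le K\sqrt{t_0}\,\|f\|_T+2\sum_{t_0\le t<T}(v_t-Ce_t^\circ)^\top Cf_t .$$
By (5) and (37), the marginal part of $f$ contributes $O(nm\|f\|_T)$ to the sum. The stable and unstable parts decay geometrically from the two ends. Since $|v_t-Ce_t^\circ|\le K\sqrt n$, they contribute $O(\sqrt n\|f\|_T)$. For large $T$, it follows that $\|f\|_T\le Knm$.

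The marginal part of $f$ has comparable size at all times in $[t_0,T]$. So (5) gives $|f_T^m|\le Knm/\sqrt T$, which tends to zero. Consequently
$$|e_T|\ge c|F_n|\ge c\sqrt{\log T}. \tag{38}$$

*Step 3: the disturbance.* For $t_0\le t<T$ define $w_t=\Pi_{\mathcal W}(p_{t+1})-u_t$. Then (8) holds at all times, so $e$ solves FIE($\mathcal W$). It remains to check that $w_t\in\mathcal W$. This is clear when $u_t=0$.

Let $t$ be one of the first $m$ times in $I_j$, with $j\ge1$. By (15), (35), (36), (37) and the bound on $\|f\|_T$,
$$p_{t+1}^\top u_t\ge\frac{\gamma^2}m\Big(\frac{s_j}2-Knm\sqrt T\Big)\ge\frac{cT}{2^nm}.$$
The last inequality uses $s_j\ge cT2^{-n}$ and $\sqrt T\ge16^n$. Since $|u_t|\le K/m$, it follows that $|p_{t+1}|>1$. On the other hand, (15) gives
$$|p_{t+1}|\le K\Big(|p_0|+\sum_\tau|v_\tau-Ce_\tau|\Big)\le KT\sqrt n .$$
Therefore $\hat w_t=p_{t+1}/|p_{t+1}|$ satisfies, for large $n$,
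$$\hat w_t^\top u_t\ge\frac{c}{2^n\sqrt n\,m}\ge|u_t|^2 .$$
Hence $|w_t|^2=1-2\hat w_t^\top u_t+|u_t|^2\le1$. The noise is admissible, and (38) is the required bound. ∎

### Proof of Theorem 3

Apply Lemma 1 with $\delta_t=\delta$. Summing (9) and using $Y_T\ge0$ gives $\sum_{t<T}\Gamma_t\le K_0T\varepsilon^2$ for some constant $K_0\ge1$. Let $t$ be the last time before $T$ at which $\Gamma_t\le K_0\varepsilon^2$. By (9), $Y$ decreases from time $t+1$ on. By (10),
$$|e_T|_P^2\le Y_T\le Y_{t+1}\le K(\varepsilon^2+\varepsilon^3/\delta).$$
Now let $\Lambda\to\infty$. ∎

### Proof of Theorem 4

Choose $\delta>0$ such that $\mathcal W$ contains the ball of radius $\delta$ about $w_t$ with probability $\pi>0$. Let $\delta_t=\delta$ on this event and $\delta_t=0$ otherwise. Put
$$B=(1+\mathbb E\varepsilon_0^2)/\pi,\qquad\xi_t=\varepsilon_t^2-B\,\mathbf 1\{\delta_t=\delta\}.$$
The $\xi_t$ are i.i.d. with mean $-1$ and finite variance.

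If $\delta_t=\delta$ and $\Gamma_t\le B$, then (10) bounds $Y_{t+1}$ by a deterministic constant $K_1$. Otherwise (9) gives $Y_{t+1}\le Y_t+\xi_t$. Iterating, we obtain
$$|e_T|_P^2\le K_1+K|\bar e|^2+\max_{0\le j\le T}\sum_{t=j}^{T-1}\xi_t .$$
This pathwise bound persists as $\Lambda\to\infty$. By time reversal, the last term has the law of the maximum over $T$ steps of a random walk with increments $\xi_t$. The supremum of a random walk whose i.i.d. increments have negative mean and finite variance is integrable [14]. Taking expectations completes the proof. ∎
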